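\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Element-wise oracle inequalities for isotropic and vector-valued total variation denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing element-wise error bounds for total variation denoising require either a scalar signal with the anisotropic penalty or a chain graph. We prove such bounds for the isotropic Rudin--Osher--Fatemi estimator, for color images and for the network lasso. For an arbitrary gray-scale $N\times N$ image in Gaussian noise and any $\lambda\geq C\sigma(\log N)^{3/4}$, with high probability the error at a pixel is at most the oscillation of the image within distance $r$ plus $C\lambda/r$, for every $r$ from $1$ up to the distance to the frame. The threshold for $\lambda$ is optimal up to a constant. Consequently, outside a thin margin, one value of $\lambda$ comes within a factor $(\log N)^{1/8}$ of the minimax sup-norm rate on all H\"older classes of exponent at most one. For images with $p$ channels and $\lambda\geq C\sigma(\sqrt p+\sqrt{\log N})(\log N)^{3/2}$, the same inequality holds up to a constant at all pixels. We also obtain a bound, with additional noise terms and logarithmic factors, on every connected graph and for every $\lambda>0$, and an extension to Hadamard manifolds.
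\end{abstract}

\section{Introduction}
Total variation denoising was introduced for images by Rudin, Osher and Fatemi (ROF) \cite{ROF}. The usual explanation of its success is spatial adaptivity: with one global regularization parameter, it averages over a large area where the image is flat and over a small area near an edge. This is a claim about individual pixels, and a bound on the sum of squared errors cannot verify it.

Zhang \cite{Zhang19} bounded the error of each fitted value for the fused lasso and the group fused lasso on a chain. He proposed extending the analysis to graphs, citing among others the network lasso of \cite{Hallac}. The subsequent work \cite{ZC,Chatterjee,CG,Zhang26} treats scalar signals penalized by a sum of absolute differences. In that case each level set of the estimator solves a minimum cut problem, and the estimator is monotone in the data. Several widely used estimators lack this structure. They include the standard isotropic discretization of the ROF model \cite{Chambolle}, even for gray-scale images, as well as its color version \cite{BC} and the network lasso.

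This work shows that these estimators are nevertheless spatially adaptive. For two-dimensional images and $\lambda$ above a polylogarithmic threshold, we prove inequalities of the form
\[
\text{error at a pixel}\ \lesssim\ \min_r\Big\{\text{oscillation of the true image within distance $r$}+\frac{\lambda}{r}\Big\},
\]
with no assumption on the image. The average of the data over a window of radius $r$ has standard deviation of order $\sigma/r$ per channel. Hence, for $\lambda$ at the threshold, the right side is the bias--variance bound of the best window for that pixel, up to logarithms. For gray-scale images and windows that avoid the frame, we determine the order of the threshold exactly. To our knowledge these are the first element-wise error bounds for the isotropic estimator, and the first for vector-valued total variation denoising on general graphs.

As in \cite{Zhang19}, we bound the estimator inside a region whatever its values are outside. In place of level sets, we test the optimality condition against high powers of the error. This idea comes from the regularity theory of elliptic equations \cite{Moser}, and the resulting bounds resemble those of Keller and Osserman \cite{Keller,Osserman}. The difficulty is that taking powers changes the direction of a discrete or vector-valued gradient, so the penalty may stop dominating the noise. For gray-scale images we avoid any loss by counting only descending edges (Lemma~\ref{lem:down}). For vector-valued signals we show that the loss is at most linear in the power (Lemma~\ref{lem:vec}), and powers of order $\log n$ suffice.

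Section~\ref{sec:back} describes the estimators and earlier results. Section~\ref{sec:gray} treats gray-scale images, and Section~\ref{sec:vec} treats vector-valued signals, general graphs and manifolds.

\section{Mathematical background and related work}\label{sec:back}
\subsection{Background}
Let $G=(V,E)$ be a connected graph with $n$ vertices, maximum degree $\Delta$ and graph distance $\dist$. We observe
\[
y_i=x_i+\epsilon_i\in\R^p,\qquad i\in V,
\]
where the signal $x$ is arbitrary and the $\epsilon_i$ are independent. Each edge is given an orientation. A \emph{star} is a set of edges $(i,j)$ with a common initial vertex $i$. Given a partition of $E$ into stars $g$ with at most $s$ edges each, we study
\begin{equation}\label{eq:est}
\hat x=\argmin_{w:V\to\R^p}\ \frac12\sum_{i\in V}\|w_i-y_i\|^2+\lambda\sum_g\Big(\sum_{(i,j)\in g}\|w_j-w_i\|^2\Big)^{1/2},
\end{equation}
where $\|\cdot\|$ is the Euclidean norm and $\lambda>0$. When $s=1$ the penalty is $\lambda$ times
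\[
\TV(w)=\sum_{(i,j)\in E}\|w_j-w_i\|,
\]
and \eqref{eq:est} is the network lasso with squared loss. On a chain it is the group fused lasso.

The \emph{grid} is $V=\{1,\dots,N\}^d$ with $d\geq2$ and $N\geq4$, with edges oriented toward increasing coordinates. Its \emph{frame} consists of the pixels with a coordinate equal to $1$ or $N$, and $r_o$ denotes the distance from the pixel $o$ to the frame. The \emph{isotropic} penalty groups all edges leaving a pixel into one star, so that $s=d$. The \emph{anisotropic} penalty has $s=1$. Our results on the grid hold for both unless stated otherwise. Constants $c,C,C_0,C_1,\dots$ are positive and depend only on $d$.

For $o\in V$ and real $r\geq1$, put
\[
B(o,r)=\{i:\dist(i,o)<r\},\qquad \osc(o,r)=\max_{i\in B(o,r)}\|x_i-x_o\|.
\]

The estimator is characterized by the existence of dual vectors $z_{ij}\in\R^p$ such that
\begin{equation}\label{eq:kkt}
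\sum_{i}\ip{\hat x_i-y_i}{v_i}+\lambda\sum_{(i,j)\in E}\ip{z_{ij}}{v_j-v_i}=0\qquad\text{for all }v:V\to\R^p.
\end{equation}
On each star $g$ they satisfy $\sum_g\|z_{ij}\|^2\leq1$, and, unless $\hat x$ is constant on the star,
\begin{equation}\label{eq:dual}
z_{ij}=(\hat x_j-\hat x_i)\Big/\Big(\sum_{(i,k)\in g}\|\hat x_k-\hat x_i\|^2\Big)^{1/2}.
\end{equation}

\subsection{Existing theoretical results}
For a scalar piecewise constant signal on a chain, the bound in \cite{Zhang19} has order
\begin{equation}\label{eq:z19}
\frac{M}{\sqrt{d_i}}+\frac{M^2}{\lambda}+\frac{\lambda}{m}.
\end{equation}
Here $M\asymp\sigma\sqrt{\log n}$, $m$ is the length of the segment containing $i$, and $d_i$ is the distance to its nearer end. For the group fused lasso the same paper has a term of order $\lambda^{-1/2}$ in place of the second one, and it anticipates that the scalar order is the true one. Zhang and Chatterjee \cite{ZC} extended the scalar bound to convex losses.

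Chatterjee \cite{Chatterjee} expressed each scalar fitted value on a chain as a min--max of local averages and derived bounds for arbitrary signals. Chatterjee and Ghoshal \cite{CG} extended the formula to all graphs, for $p=s=1$.

The closest statistical result is due to Zhang \cite{Zhang26}. It concerns the two-dimensional grid with $p=s=1$ and signals that are constant on rectangles. For $\lambda\geq C\sigma(\log n)^{3/4}$, it bounds the error by
\begin{equation}\label{eq:z26}
\frac{\lambda}{m}+\frac{\sigma}{\sqrt{d_1d_2}}+\frac{\sigma^2}{\lambda\min(d_1,d_2)}
\end{equation}
up to logarithms. Here $m$ is the shorter side of the rectangle and $d_1,d_2$ are the distances to its nearest horizontal and vertical sides.

The isotropic penalty is not submodular and has no coarea formula. Kirisits, Scherzer and Setterqvist \cite{KSS} showed that it also destroys the simultaneous $\ell_q$-minimality that the estimator has when $p=s=1$.

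Other related bounds concern aggregated errors. H\"utter and Rigollet \cite{HR} bound the mean squared error on grids. Jung and Tran \cite{JT} analyze the network lasso under a compatibility condition. Lin and M\"uller \cite{LM} obtain mean squared rates for curves in Hadamard spaces.

\section{Gray-scale images}\label{sec:gray}
In this section $G$ is the grid, $p=1$ and $\epsilon_i\sim N(0,\sigma^2)$. Let
\[
\ell(N)=(\log N)^{3/4}\ \text{ if }d=2,\qquad \ell(N)=(\log N)^{1/2}\ \text{ if }d\geq3.
\]
We first state the main theorem and two results on its sharpness. Section~\ref{sec:pfgray} reduces the theorem to a deterministic statement, which is proved in Section~\ref{sec:pfdet}.

\subsection{Main results for gray-scale images}
\begin{thm}\label{thm:gray}
There are constants $C_0,C_1$ such that the following holds for $t>1$ and $\lambda_0=C_0\sigma(\ell(N)+\sqrt{\log t})$. With probability at least $1-1/t^2$, for all signals $x$, all $\lambda\geq\lambda_0$ and all pixels $o$ off the frame,
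\begin{equation}\label{eq:gray}
|\hat x_o-x_o|\leq\inf_{1\leq r\leq r_o}\Big\{\osc(o,r)+\frac{C_1\lambda}{r}\Big\}.
\end{equation}
\end{thm}

The term indexed by $r$ does not depend on the signal outside $B(o,r)$, however large its jumps are. For $0<\alpha\leq1$ and $L>0$, let $\mathcal H(\alpha,L)$ be the set of signals with $|x_i-x_j|\leq L(\dist(i,j)/N)^\alpha$ for all $i,j$. On these classes \eqref{eq:gray} has the exact order.

\begin{cor}\label{cor:rate}
Let $N\geq24$, and put $h=L^{1/(1+\alpha)}(\lambda/N)^{\alpha/(1+\alpha)}$ and $r_*=\lambda/h$. With probability at least $1-1/t^2$, for all $\alpha\in(0,1]$, $L>0$ and $\lambda\geq\lambda_0$ with $1\leq r_*\leq N/8$,
\[
\frac{h}{6d^{3/2}}\ \leq\ \sup_{x\in\mathcal H(\alpha,L)}\ \max_{o:\,r_o\geq r_*}|\hat x_o-x_o|\ \leq\ (1+C_1)h.
\]
\end{cor}

Take $d=2$, $t=n$ and $\lambda=\lambda_0$, a choice that involves neither $\alpha$ nor $L$. For fixed $\alpha,L,\sigma$, the excluded margin has width $r_*=o(N)$, and the error has order
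\[
\Big(\frac{(\log n)^{3/2}}{n}\Big)^{\alpha/(2\alpha+2)}.
\]
The minimax sup-norm rate is $(\log n/n)^{\alpha/(2\alpha+2)}$ \cite{Stone}, so the ratio is at most $(\log n)^{1/8}$. Thus one convex program nearly matches the guarantees of methods that select a separate bandwidth at each point \cite{LMS}.

The threshold for $\lambda$ cannot be lowered by more than a constant factor.

\begin{prop}\label{prop:threshold}
Let $x=0$. With probability tending to one as $N\to\infty$, for all $0<\lambda\leq c\sigma\ell(N)$,
\[
\max_{o:\,r_o\geq N/4}|\hat x_o|\geq c\sigma\ell(N)/\sqrt N.
\]
For these $\lambda$, \eqref{eq:gray} therefore fails by a factor of order at least $\sqrt N$.
\end{prop}

\subsection{Proof of Theorem~\ref{thm:gray}}\label{sec:pfgray}
For a finite set $S\subset\Z^d$, let $\partial S$ be the set of edges of $\Z^d$ with exactly one end in $S$. We use the isoperimetric inequality $|\partial S|\geq|S|^{(d-1)/d}$. For a cube $Q\subseteq V$ define
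\[
\Gamma(Q)=\max_{\emptyset\neq S\subseteq Q}\frac{|\sum_{i\in S}\epsilon_i|}{|\partial S|},\qquad \Gamma=\Gamma(V).
\]
Integrating over the sets $\{v>u\}$, $u>0$, gives
\begin{equation}\label{eq:coarea}
\Big|\sum_i\epsilon_iv_i\Big|\leq\Gamma\,\TV(v)\qquad\text{if $v\geq0$ vanishes on the frame.}
\end{equation}

\begin{thm}\label{thm:det}
For any noise vector, if $\lambda\geq4d^{3/2}\Gamma$ and $1\leq r\leq r_o$, then
\[
\min_{B(o,r)}x-\frac{C_1\lambda}{r}\leq\hat x_o\leq\max_{B(o,r)}x+\frac{C_1\lambda}{r}.
\]
\end{thm}

\begin{lemma}\label{lem:gamma}
If $Q$ has side $m\geq4$, then $c\sigma\ell(m)\leq\E\Gamma(Q)\leq C\sigma\ell(m)$. For $u>0$, each of the events $\pm(\Gamma(Q)-\E\Gamma(Q))>\sigma u$ has probability at most $\exp(-u^2/2)$.
\end{lemma}
\begin{proof}
Since $\sqrt{|S|}\leq|\partial S|$, the map $\epsilon\mapsto\Gamma(Q)$ is $1$-Lipschitz. The tail bounds follow from Gaussian concentration.

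For $d=2$, the estimate of the mean is the theorem of Ding and Wirth \cite{DW} on lattice animals normalized by their boundary. Their lower bound passes to the larger family of all subsets. The upper bound for all subsets is contained in \cite[Theorem 2.2]{Zhang26}.

For $d\geq3$, singletons give the lower bound. Let $\mathcal G$ be the Green function of the graph Laplacian of $\Z^d$. The sum of its squared edge differences is $\mathcal G(0)<\infty$. With $U=\sum_{k\in Q}\epsilon_k\mathcal G(\cdot-k)$, we have
\[
\sum_{i\in S}\epsilon_i=\sum_{i\in S,\ j\notin S,\ j\sim i}(U_i-U_j).
\]
So $\Gamma(Q)$ is at most the largest absolute value of $2dm^d$ centered Gaussian variables, each of variance at most $\sigma^2\mathcal G(0)$.
\end{proof}

Take $u=2\sqrt{\log t}$ in Lemma~\ref{lem:gamma} and $C_0$ large. Then $4d^{3/2}\Gamma\leq\lambda_0$ with probability at least $1-1/t^2$, and Theorem~\ref{thm:gray} follows from Theorem~\ref{thm:det}.

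\subsection{Proof of Theorem~\ref{thm:det}}\label{sec:pfdet}
Fix $o$ and $r$, and let
\[
\chi_i=(1-\dist(i,o)/r)_+.
\]
We need three lemmas. The second and third are used again in Section~\ref{sec:vec}.

Suppose we test \eqref{eq:kkt} with an increasing convex function of $\hat x$. A small ascent that shares its star with a large descent has a dual variable close to zero, although it may dominate the variation of the test function. The first lemma shows that descents do not have this problem.

\begin{lemma}\label{lem:down}
Let $\psi:\R\to\R$ be convex and nondecreasing, and let $f_i=\psi(\hat x_i)$. On every star $g$ of the grid,
\[
\sum_{(i,j)\in g}z_{ij}(f_j-f_i)\geq d^{-3/2}\sum_{(i,j)\in g}(f_i-f_j)_+.
\]
\end{lemma}
\begin{proof}
We may assume that $\hat x$ is not constant on $g$. Every term on the left is nonnegative. Choose $(i,k)\in g$ maximizing $A=|\hat x_k-\hat x_i|$, so that $|z_{ik}|\geq d^{-1/2}$. For every $(i,j)\in g$,
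\[
|f_k-f_i|\geq\psi(\hat x_i)-\psi(\hat x_i-A)\geq(f_i-f_j)_+.
\]
The first inequality is an equality if $\hat x_k<\hat x_i$, and it follows from convexity otherwise. The second follows from monotonicity. Since $g$ has at most $d$ edges, the term of $(i,k)$ alone gives the claim.
\end{proof}

Descents are enough, because ascents and descents cancel along each line of the grid:
\begin{equation}\label{eq:half}
\sum_{(i,j)\in E}(v_i-v_j)_+=\tfrac12\TV(v)\qquad\text{if $v$ vanishes on the frame.}
\end{equation}

The next lemma inserts the cutoff $\chi$. It holds on any graph and for any $p$.

\begin{lemma}\label{lem:cut}
Let $\nu$ be the Euclidean norm, or the positive part if $p=1$. Let $0\leq\kappa\leq1$, $m\geq2$ and $v_i=\chi_i^mf_i$. Suppose that on a star $g$ we have $\|z_{ij}\|\leq1$ and
\begin{equation}\label{eq:coer}
\sum_{g}\ip{z_{ij}}{f_j-f_i}\geq\kappa\sum_g\nu(f_i-f_j).
\end{equation}
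Then
\begin{equation}\label{eq:cutstar}
\sum_g\ip{z_{ij}}{v_j-v_i}\geq\kappa\sum_g\nu(v_i-v_j)-\frac{4m}{r}\sum_g\big(\chi_i^{m-1}\|f_i\|+\chi_j^{m-1}\|f_j\|\big).
\end{equation}
If the dual vectors satisfy \eqref{eq:coer} on every star, then
\begin{equation}\label{eq:cut}
\sum_i\ip{\hat x_i-y_i}{v_i}+\kappa\lambda\sum_{E}\nu(v_i-v_j)\leq\frac{4\Delta m\lambda}{r}\sum_i\chi_i^{m-1}\|f_i\|.
\end{equation}
\end{lemma}
\begin{proof}
Let $\omega$ be the minimum of $\chi^m$ over the vertices of $g$, and write $v_k=\omega f_k+w_k$ on these vertices. They are within distance $2$ of each other, so $\|w_k\|\leq(2m/r)\chi_k^{m-1}\|f_k\|$. Multiply \eqref{eq:coer} by $\omega$ and replace $\omega f$ by $v$. Each side changes by at most $\sum_g(\|w_i\|+\|w_j\|)$, which proves \eqref{eq:cutstar}. Summing over the stars and using \eqref{eq:kkt} gives \eqref{eq:cut}.
\end{proof}

The last lemma is a form of Moser's iteration \cite{Moser}.

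\begin{lemma}\label{lem:moser}
Let $u\geq0$ be a function on the grid, and let $1\leq r\leq N$ and $K\geq1$. Suppose that for all $1\leq a\leq\log n$ and all $m\geq2$,
\begin{equation}\label{eq:energy}
\sum\chi^mu^{a+1}+\frac{\lambda}{Ka}\TV(\chi^mu^a)\leq\frac{Km\lambda}{r}\sum\chi^{m-1}u^a.
\end{equation}
Then $u_o\leq C(d,K)\lambda/r$.
\end{lemma}
\begin{proof}
Let $\gamma=d/(d-1)$ and $b=(d+2)/2$. For $a\geq2$ put
\[
J(a)=r^{-d}\sum\chi^{ba-d}u^a.
\]
Apply \eqref{eq:energy} with $a=1$ and $m=2$. The Cauchy--Schwarz inequality and $|B(o,r)|\leq(3r)^d$ give
\begin{equation}\label{eq:J2}
J(2)=r^{-d}\sum(\chi u)^2\leq3^d(2K\lambda/r)^2.
\end{equation}

Every $w\geq0$ on the grid satisfies
\begin{equation}\label{eq:sob}
\Big(\sum w^\gamma\Big)^{1/\gamma}\leq3\TV(w)+\frac{2d}{N}\sum w.
\end{equation}
To see this, extend $w$ by zero to $\Z^d$. By the isoperimetric inequality for its level sets and Minkowski's inequality, the left side is at most the total variation of the extension. On each line of the grid, each of the two end values is at most the mean plus the variation of $w$ on that line. This gives \eqref{eq:sob}.

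For $2\leq a\leq\log n$, take $m=ba-d+1$. Then $2\leq m\leq ba$ and $\gamma m=b\gamma a-d$. Apply \eqref{eq:sob} to $w=\chi^mu^a$, and use \eqref{eq:energy} and $r\leq N$:
\[
r^{d-1}J(\gamma a)^{1/\gamma}\leq\frac{3K^2am+2d}{r}\,r^dJ(a).
\]
With $K'=3K^2b+2d$, it follows that
\[
J(\gamma a)^{1/(\gamma a)}\leq(K'a^2)^{1/a}J(a)^{1/a}.
\]
Iterate along $a_k=2\gamma^k$ until the first value $a^*>\log n$. The infinite product $\prod_k(K'a_k^2)^{1/a_k}$ converges, so $J(a^*)^{1/a^*}\leq C(d,K)J(2)^{1/2}$. Finally, $\chi_o=1$ and $r^d\leq n$ give $u_o\leq(nJ(a^*))^{1/a^*}\leq3J(a^*)^{1/a^*}$. The lemma follows from \eqref{eq:J2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $\theta=\max_{B(o,r)}x$ and $u=(\hat x-\theta)_+$. For $a\geq1$, Lemma~\ref{lem:down} applies to $f=u^a$. Hence \eqref{eq:cut} holds with $\nu$ the positive part, $\kappa=d^{-3/2}$ and $\Delta=2d$.

The function $v=\chi^mu^a$ vanishes on the frame because $r\leq r_o$. Wherever $v_i>0$ we have $\hat x_i-x_i\geq u_i$. By \eqref{eq:coarea} and \eqref{eq:half},
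\[
\sum\chi^mu^{a+1}+\Big(\frac{\lambda}{2d^{3/2}}-\Gamma\Big)\TV(v)\leq\frac{8dm\lambda}{r}\sum\chi^{m-1}u^a.
\]
The coefficient of $\TV(v)$ is at least $\lambda/(4d^{3/2})$, so \eqref{eq:energy} holds with $K=8d^{3/2}$. Lemma~\ref{lem:moser} gives the upper bound. Replacing $(x,y)$ by $(-x,-y)$ gives the lower bound.
\end{proof}

\subsection{Proofs of the sharpness results}
\begin{proof}[Proof of Corollary~\ref{cor:rate}]
We work on the event $4d^{3/2}\Gamma\leq\lambda_0$. Since $L(r_*/N)^\alpha=h=\lambda/r_*$, the upper bound is \eqref{eq:gray} with $r=r_*$.

For the lower bound, let $o$ be a central pixel and take
\[
x_i=\big(h-L(\dist(i,o)/N)^\alpha\big)_+.
\]
This signal belongs to $\mathcal H(\alpha,L)$ and vanishes outside $B(o,r_*)$. All pixels of $B'=B(o,r_*+2)$ are at distance at least $N/4$ from the frame. Let $T=\max_{B'}|\hat x-x|$. We may assume $T<h/2$.

Put $v=(\hat x-T)_+$ on $B'$ and $v=0$ elsewhere. Then $v_o>0$, and $v$ vanishes outside $B(o,r_*)$. Every star on which $v$ is not identically zero lies in $B'$, so Lemma~\ref{lem:down} applies to it. By \eqref{eq:kkt}, \eqref{eq:coarea} and \eqref{eq:half},
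\[
\frac{\lambda}{2d^{3/2}}\TV(v)\leq\sum(y-\hat x)v\leq\Gamma\TV(v)+T\sum v.
\]
Each line meets the support of $v$ in at most $3r_*$ pixels, and the maximum of $v$ on the line is at most half its variation there. So $\sum v\leq\frac32r_*\TV(v)$. Dividing by $\TV(v)>0$ gives $T\geq\lambda/(6d^{3/2}r_*)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Let $Q$ be a central cube of side $m=\lceil\sqrt N\rceil$. By Lemma~\ref{lem:gamma}, if $c$ is small then $\Gamma(Q)\geq2c\sigma\ell(N)$ with probability tending to one. On this event $\lambda\leq\Gamma(Q)/2$. Let $S$ attain $\Gamma(Q)$, and test \eqref{eq:kkt} with its indicator:
\[
\Big|\sum_S\hat x_i\Big|\geq(\Gamma(Q)-\lambda)|\partial S|\geq\tfrac12\Gamma(Q)|\partial S|.
\]
Since $|\partial S|\geq2|S|/m$, we get $\max_S|\hat x|\geq\Gamma(Q)/m\geq c\sigma\ell(N)/\sqrt N$.
\end{proof}

\subsection{Discussion}
The noise enters only through $\Gamma$, so Theorem~\ref{thm:det} applies to dependent or non-Gaussian noise whenever $\Gamma$ can be bounded. The restriction $r\leq r_o$ comes from \eqref{eq:coarea} and \eqref{eq:half}. The next section removes it at the price of a larger threshold.

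For $\lambda$ far above the threshold, \eqref{eq:z26} is sharper than \eqref{eq:gray} near the boundary of a large rectangle. That refinement is proved for $p=s=1$, and Proposition~\ref{prop:corner} shows that it is false for $p=2$.

\section{Vector-valued signals and general graphs}\label{sec:vec}
Now $p\geq1$ is arbitrary, and the $\epsilon_i$ are independent and sub-Gaussian:
\begin{equation}\label{eq:subg}
\E\exp\ip{w}{\epsilon_i}\leq\exp(\sigma^2\|w\|^2/2)\qquad\text{for all }w\in\R^p.
\end{equation}
We assume $n\geq8$ and $t>1$, and write
\[
M=\sigma\big(\sqrt p+2\sqrt{\log(nt)}\big),\qquad
\Lambda=\begin{cases}\sqrt{\log n},&s=1,\\ 8s^{3/2}\log n,&s\geq2.\end{cases}
\]

\subsection{Main results for vector-valued signals}
\begin{thm}\label{thm:color}
Let $G$ be the grid, and put $\rho=\sqrt{\log n}$ for $d=2$ and $\rho=1$ for $d\geq3$. With probability at least $1-1/t^2$, for all signals, all $\lambda\geq C_2\rho\Lambda M$ and all pixels $o$,
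\[
\|\hat x_o-x_o\|\leq C_3\inf_{1\leq r\leq N}\Big\{\osc(o,r)+\frac{\lambda}{r}\Big\}.
\]
The constants do not depend on $p$.
\end{thm}

\begin{thm}\label{thm:graph}
Let $G$ be any connected graph. With probability at least $1-1/t^2$, for all signals, all $\lambda>0$, all vertices $o$ and all $r\geq1$,
\[
\|\hat x_o-x_o\|\leq3\Big(\osc(o,r)+\frac{4\Delta\lambda\log n}{r}+\frac{5\Lambda M^2}{\lambda}+\frac{M}{\sqrt n}\Big).
\]
\end{thm}

For $s=1$, Theorem~\ref{thm:graph} provides the extension to the network lasso proposed in \cite{Zhang19}. On every graph its third term has the order $M^2/\lambda$ of \eqref{eq:z19}, up to $\sqrt{\log n}$. For large $\lambda$, its second term is cruder near a change point of a chain than the bounds in \cite{Zhang19}.

The screening step of \cite{Zhang19} now locates the edges of a color image. Let $S$ be the set of pixels that have a neighbor with a different signal value.

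\begin{cor}\label{cor:edge}
In the setting of Theorem~\ref{thm:color}, suppose that distinct values of $x$ are at least $H$ apart and that $r=\max(1,5C_3\lambda/H)\leq N$. Suppose also that, for some $K\geq1$, within distance $Kr$ of each point of $S$ there are two pixels with different values, both at distance at least $r$ from $S$. Let
\[
\hat S=\{i:\ \|\hat x_j-\hat x_k\|>H/2\text{ for some $j,k$ within distance $Kr$ of $i$}\}.
\]
With probability at least $1-1/t^2$, we have $S\subseteq\hat S$, and every point of $\hat S$ is within distance $(K+1)r$ of $S$.
\end{cor}
\begin{proof}
If $\dist(j,S)\geq r$, then $\osc(j,r)=0$ and the error at $j$ is at most $H/5$. For $i\in S$, the two given pixels therefore have fitted values at least $3H/5$ apart. If $\dist(i,S)\geq(K+1)r$, all fitted values within distance $Kr$ of $i$ are within $H/5$ of $x_i$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:color} and~\ref{thm:graph}}
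For $q\geq2$ let $\varphi(a)=\|a\|^{q-2}a$, and put
\[
\kappa_q=q^{-1/2}\ \text{ if }s=1,\qquad\kappa_q=(8s^{3/2}q)^{-1}\ \text{ if }s\geq2.
\]
The following lemma replaces Lemma~\ref{lem:down}. Its case $s=1$ is a classical inequality of Kantorovich type, and the constant $2\sqrt{q-1}/q$ in its proof is familiar from the theory of $L^q$-dissipative operators \cite{CM}.

\begin{lemma}\label{lem:vec}
For any $\theta\in\R^p$, the function $f_i=\varphi(\hat x_i-\theta)$ satisfies \eqref{eq:coer} on every star, with $\nu=\|\cdot\|$ and $\kappa=\kappa_q$.
\end{lemma}
\begin{proof}
Only the relation \eqref{eq:dual} is used, and we may assume that $\hat x$ is not constant on the star. Write $a=\hat x_i-\theta$ at its center and $b_j=\hat x_j-\theta$ at its other vertices. Put
\begin{align*}
A_j&=\|b_j-a\|,& D_j&=\|\varphi(b_j)-\varphi(a)\|,\\
I_j&=\ip{b_j-a}{\varphi(b_j)-\varphi(a)},& R_j&=\max(\|a\|,\|b_j\|).
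\end{align*}
The left side of \eqref{eq:coer} is $\sum_jI_j/(\sum_jA_j^2)^{1/2}$.

Suppose first that $s=1$. At $w\neq0$, the Jacobian $W$ of $\varphi$ is symmetric, with eigenvalues in $\{\beta,(q-1)\beta\}$ where $\beta=\|w\|^{q-2}$. Hence $W^2+(q-1)\beta^2\,\mathrm{Id}=q\beta W$. For a unit vector $\zeta$ this gives
\[
q\beta\ip{\zeta}{W\zeta}=\|W\zeta\|^2+(q-1)\beta^2\geq2\sqrt{q-1}\,\beta\|W\zeta\|.
\]
Integrate along the segment from $a$ to $b_j$, with $\zeta=(b_j-a)/A_j$. We obtain $I_j/A_j\geq(2\sqrt{q-1}/q)D_j\geq q^{-1/2}D_j$.

For general $s$ we use the following inequalities:
\begin{gather}
I_j\geq\tfrac12R_j^{q-2}A_j^2,\qquad D_j\leq(q-1)R_j^{q-2}A_j,\label{eq:f1}\\
I_j\geq(\|b_j\|-\|a\|)(\|b_j\|^{q-1}-\|a\|^{q-1}).\label{eq:f2}
\end{gather}
The first follows from the identity
\[
2I_j=(\|b_j\|^{q-2}+\|a\|^{q-2})A_j^2+(\|b_j\|^{q-2}-\|a\|^{q-2})(\|b_j\|^2-\|a\|^2).
\]
The second follows from the eigenvalues of $W$, and the third from the Cauchy--Schwarz inequality.

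Let $k$ maximize $A_k$. We claim that for every $j$,
\begin{equation}\label{eq:claim}
\max(I_k,I_j)\geq\frac{A_kD_j}{8q}.
\end{equation}

Case 1: $R_k\geq(1-1/q)R_j$. Then $R_k^{q-2}\geq R_j^{q-2}/3$. By \eqref{eq:f1},
\[
I_k\geq\tfrac16R_j^{q-2}A_jA_k\geq\frac{A_kD_j}{6q}.
\]

Case 2: $R_k<(1-1/q)R_j$. Then $\|a\|<(1-1/q)R_j$ and $\|b_j\|=R_j$. Since $(1-1/q)^{q-1}\leq1/2$, \eqref{eq:f2} gives $I_j\geq R_j^q/(2q)$. Also $A_k\leq2R_j$ and $D_j\leq2R_j^{q-1}$, which proves \eqref{eq:claim}.

All $I_j$ are nonnegative, and $(\sum_jA_j^2)^{1/2}\leq\sqrt sA_k$. So the left side of \eqref{eq:coer} is at least $\max_jD_j/(8q\sqrt s)\geq\kappa_q\sum_jD_j$.
\end{proof}

We describe the noise by pairs $(\mu,\tau)$ of nonnegative numbers such that
\begin{equation}\label{eq:noise}
\sum_i\ip{\epsilon_i}{v_i}\leq\mu\TV(v)+\tau\sum_i\|v_i\|\qquad\text{for all }v:V\to\R^p.
\end{equation}

\begin{lemma}\label{lem:noise}
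Each of the following holds with probability at least $1-1/t^2$.
\begin{enumerate}
\item[(a)] On the grid, \eqref{eq:noise} holds with $\mu=C\rho M$ and $\tau=M/\sqrt n$.
\item[(b)] On any connected graph, \eqref{eq:noise} holds for all $\mu>0$ with $\tau=5M^2/\mu+M/\sqrt n$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \cite{HKZ}, a vector satisfying \eqref{eq:subg} has norm at most $\sigma(\sqrt p+\sqrt{2u})$ with probability at least $1-\exp(-u)$. So for any fixed list of at most $n^2$ coefficient vectors $(c_i)$, with probability at least $1-1/t^2$ all of them satisfy
\begin{equation}\label{eq:lin}
\Big\|\sum c_i\epsilon_i\Big\|\leq M\Big(\sum c_i^2\Big)^{1/2}.
\end{equation}

(a) Let $D$ be the incidence matrix of the grid. H\"utter and Rigollet \cite{HR} proved that the columns of its pseudoinverse $D^\dagger$ have Euclidean norm at most $C\rho$. We have $\epsilon=\bar\epsilon+D^T\xi$, where $\bar\epsilon$ is the mean of the noise and $\xi=(D^\dagger)^T\epsilon$. By \eqref{eq:lin}, $\|\bar\epsilon\|\leq M/\sqrt n$ and $\|\xi_{ij}\|\leq C\rho M$ on every edge. This gives (a).

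(b) As in \cite{Padilla}, number the vertices in depth-first order. The tour of the depth-first tree uses each of its edges twice, so $\sum_k\|v_{k+1}-v_k\|\leq2\TV(v)$. Apply \eqref{eq:lin} to the indicators of all intervals in this order. If $\mu<3M$, the claim follows from $\|\epsilon_i\|\leq M\leq\tau$.

Otherwise let $b=\min(n,\lfloor(\mu/(3M))^2\rfloor)$, and split the order into blocks with lengths in $[b,2b)$. Consider a block of length $k$ with partial noise sums $T_1,\dots,T_k$. Its mean has norm at most $M/\sqrt b\leq\tau$. Its centered partial sums satisfy
\[
\Big\|T_j-\frac jkT_k\Big\|=\Big\|\Big(1-\frac jk\Big)T_j-\frac jk(T_k-T_j)\Big\|\leq M\sqrt{2b}.
\]
Summation by parts in each block gives \eqref{eq:noise}, since $2M\sqrt{2b}\leq\mu$.
\end{proof}

Fix $o$ and $r$. Put $e_i=\hat x_i-x_o$, $u_i=\|e_i\|$ and $v_i=\chi_i^m\varphi(e_i)$. Then
\[
\ip{\hat x_i-y_i}{v_i}=\chi_i^mu_i^q-\ip{x_i-x_o}{v_i}-\ip{\epsilon_i}{v_i}.
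\]
Lemmas~\ref{lem:cut} and~\ref{lem:vec}, together with \eqref{eq:noise}, show that for all $q,m\geq2$,
\begin{equation}\label{eq:master}
\sum\chi^mu^q+(\kappa_q\lambda-\mu)\TV(v)\leq\Big(\osc(o,r)+\tau+\frac{4\Delta m\lambda}{r}\Big)\sum\chi^{m-1}u^{q-1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Take $m=q=\log n$, so that $\kappa_q=1/\Lambda$. Use Lemma~\ref{lem:noise}(b) with $\mu=\lambda/\Lambda$, and let $T$ be the bracket in \eqref{eq:master}. By H\"older's inequality,
\[
\|\chi u\|_q^q\leq T\sum(\chi u)^{q-1}\leq Tn^{1/q}\|\chi u\|_q^{q-1}.
\]
Hence $u_o\leq\|\chi u\|_q\leq n^{1/q}T\leq3T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:color}]
Use Lemma~\ref{lem:noise}(a). If $C_2$ is large, then $\kappa_q\lambda\geq2\mu$ for $2\leq q\leq1+\log n$, and $\tau\leq\lambda/N\leq\lambda/r$.

Suppose first that $\osc(o,r)\leq\lambda/r$. By the triangle inequality, $\TV(v)\geq\TV(\chi^mu^{q-1})$. So \eqref{eq:master} with $q=a+1$ implies \eqref{eq:energy} with $K=32d^{3/2}$. Lemma~\ref{lem:moser} gives $u_o\leq C\lambda/r$.

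If $\osc(o,r)>\lambda/r$, let $r'=\max(1,\lambda/\osc(o,r))\leq r$. Since $\osc(o,\cdot)$ is nondecreasing and $\osc(o,1)=0$, we have $\osc(o,r')\leq\lambda/r'$. The first case then gives $u_o\leq C\lambda/r'\leq C\osc(o,r)$.
\end{proof}

\subsection{Manifold-valued signals}
Let $\mathcal M$ be a $p$-dimensional Hadamard manifold with distance $\varrho$. An example is the space of positive definite matrices used for diffusion tensor images \cite{WDS}. For independent observations $y_i\in\mathcal M$, define $\hat x$ by \eqref{eq:est} with $\varrho$ in place of the Euclidean distance.

\begin{thm}\label{thm:manifold}
Fix a vertex $o$ and a point $\theta\in\mathcal M$ with $\E\log_\theta y_o=0$, that is, the Fr\'echet mean of $y_o$. Assume that the tangent vectors $\epsilon_i=\log_\theta y_i-\E\log_\theta y_i$ satisfy \eqref{eq:subg}. Then Theorems~\ref{thm:color} and~\ref{thm:graph} hold at $o$, with error $\varrho(\hat x_o,\theta)$ and with
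\[
\osc(o,r)=\max_{i\in B(o,r)}\|\E\log_\theta y_i\|.
\]
\end{thm}

This oscillation vanishes when the Fr\'echet means are constant on the ball. No lower bound on the curvature is needed.

\begin{proof}
It suffices to prove \eqref{eq:master} with $e_i=\log_\theta\hat x_i$. For $A,B\in\mathcal M$, let $0,\bar A,\bar B$ be a planar triangle with the same side lengths as $\theta,A,B$. Nonpositive curvature gives \cite[Chapter II.1]{BH}
\begin{gather}
\varrho\big(\exp_\theta(\alpha\log_\theta A),\exp_\theta(\beta\log_\theta B)\big)\leq\|\alpha\bar A-\beta\bar B\|\qquad(0\leq\alpha,\beta\leq1),\label{eq:cat1}\\
\ip{\bar A}{\bar B}\leq\ip{\log_\theta A}{\log_\theta B}.\label{eq:cat2}
\end{gather}
Write $v_i=c_ie_i$ with $c_i=\chi_i^mu_i^{q-2}\geq0$. For small $h\geq0$, move $\hat x_i$ to $\exp_\theta((1-hc_i)e_i)$. By \eqref{eq:cat1}, each term of the objective is at most its planar counterpart, with equality at $h=0$. As $\hat x$ is a minimizer, the right derivatives of the planar terms at $h=0$ have a nonnegative sum.

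By \eqref{eq:cat2}, the derivative of the $i$-th planar data term is at most $-\ip{e_i-\log_\theta y_i}{v_i}$.

For a star with center $i$, draw the triangles $0,\bar x_i,\bar x_j$ of $\theta,\hat x_i,\hat x_j$ in one plane with a common point $\bar x_i$, and put $\bar v_k=c_k\bar x_k$. The derivative of the planar penalty term is $-\lambda\sum_g\ip{\bar z_{ij}}{\bar v_j-\bar v_i}$. Here $\sum_g\|\bar z_{ij}\|^2\leq1$, and $\bar z$ is given by \eqref{eq:dual} for the planar points unless they all coincide. So Lemma~\ref{lem:vec} and \eqref{eq:cutstar} apply to the planar star. Moreover $\|\bar x_k\|=u_k$, and \eqref{eq:cat2} gives $\|\bar v_j-\bar v_i\|\geq\|v_j-v_i\|$.

Summing all the terms, we obtain
\[
\sum_i\ip{e_i-\log_\theta y_i}{v_i}+\kappa_q\lambda\TV(v)\leq\frac{4\Delta m\lambda}{r}\sum\chi^{m-1}u^{q-1}.
\]
Together with \eqref{eq:noise} in the tangent space at $\theta$, this yields \eqref{eq:master}.
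\end{proof}

\subsection{The scalar bound on squares does not extend to vectors}
Consider the anisotropic penalty with no noise. If a scalar signal is constant on an $m\times m$ square, the error is $O(\lambda/m)$ throughout the square \cite[Theorem 3.1]{Zhang26}. By analogy with the expectation in \cite{Zhang19} for chains, one might hope for the same when $p\geq2$. This fails by a power of $m$.

\begin{prop}\label{prop:corner}
Let $d=p=2$, $s=1$, $\epsilon=0$ and $8\leq m\leq N-2$. For every $\lambda>0$ there is a signal that vanishes on an $m\times m$ square $Q$ and has $\|\hat x_o\|\geq\lambda/(4m^{2/3})$ at a corner $o$ of $Q$.
\end{prop}
\begin{proof}
Identify $\R^2$ with $\mathbb C$. Place $Q$ off the frame and index it by $\{1,\dots,m\}^2$. Put
\[
K=m^{1/3},\quad h=\frac{\lambda}{4(m-1)},\quad H=(1+K)h,\quad a=(1+\mathrm i)h,\quad w=\frac{a-H}{|a-H|}=\frac{-K+\mathrm i}{\sqrt{K^2+1}}.
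\]
Let $\hat x$ equal $H$ at $o=(1,1)$, $a$ on the rest of the first row of $Q$, $\bar a$ on the rest of its first column, and $0$ on the rest of $Q$.

Each row of $Q$ has $m+1$ horizontal edges, counting the two that leave $Q$. On the first row, give them the dual values
\[
z_0=\operatorname{Re}w-\frac{H}{2\lambda},\qquad z_k=w+\frac{(k-1)a}{\lambda}\quad(1\leq k\leq m).
\]
On the other rows use the constant value $-\bar a/|a|$. On the $k$-th column use the complex conjugates of the values on the $k$-th row.

These values agree with \eqref{eq:dual} wherever $\hat x$ jumps inside $Q$. At each pixel of $Q$, $\hat x$ equals $\lambda$ times the sum of the outgoing dual values minus the incoming ones. This is the equation \eqref{eq:kkt} at that pixel, with $y=0$.

We check that the dual values lie in the unit disk. Since $K\geq2$, we have $\operatorname{Re}w+\operatorname{Im}w\leq-1/\sqrt5$. Therefore
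\[
|z_m|^2=1+\tfrac12(\operatorname{Re}w+\operatorname{Im}w)+\tfrac18\leq1,
\]
and $|z_k|\leq1$ for $1\leq k\leq m$ by convexity. Also $(1+K)(1+K^2)\leq2m\leq4(m-1)$, so
\[
1+\operatorname{Re}w\geq\frac{1}{2(K^2+1)}\geq\frac{H}{2\lambda}.
\]
Hence $-1\leq z_0\leq0$.

Each pixel outside $Q$ has at most one neighbor in $Q$. Give it the value of that neighbor if there is one, and the value $0$ otherwise. The dual values on the edges leaving $Q$ are then admissible. Choose admissible dual values on the remaining edges, and define $x=y$ outside $Q$ so that \eqref{eq:kkt} holds. Then $\hat x$ is the estimator for this signal, and $|\hat x_o|=H\geq\lambda/(4m^{2/3})$.
\end{proof}

\section{Conclusion}
Element-wise guarantees for total variation denoising do not require level sets or monotonicity in the data. For two-dimensional images and $\lambda$ at a polylogarithmic threshold, the isotropic estimator obeys the bias--variance bound of the best local average at each pixel, up to logarithms, for any number of channels. The same method bounds the error of the network lasso at each vertex of any connected graph.

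Three questions remain. We have shown that the threshold for $\lambda$ is sharp only for gray-scale images away from the frame, and we do not know whether the factor $\Lambda$ in Section~\ref{sec:vec} is needed under Gaussian noise. The worst-case error of a vector-valued fit at the corner of a square lies between $c\lambda m^{-2/3}$ and $C\lambda$ in the noiseless case, and its exact order is open. Finally, Lemma~\ref{lem:vec} does not cover penalties that couple the channels through the nuclear or spectral norm.

\end{document}
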